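\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bX}{\bm X}
\newcommand{\bx}{\bm x}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\let\hat\widehat
\let\tilde\widetilde

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Recovering the Components of an Additive Model\\ When the Design Density May Vanish}
\author{Claude}
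\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the components of a nonparametric additive model can be recovered when the joint density of the $p$ covariates is bounded above but not below. If each marginal density is bounded below, the minimax total squared error for Sobolev components of smoothness $s>1/2$ is of order $pn^{-2s/(2s+1)}+n^{-(2s-1)/(2s)}$. No compatibility condition is needed, and the second term does not grow with $p$. For H\"older components that term disappears. If the marginal densities may also vanish, part of the model is unidentifiable. We determine the size of that part up to constants, jointly in $p$ and the density bound. It is bounded in $p$ for $s>1/2$, and its dependence on the density bound changes from polynomial to logarithmic at $s=1$. A projected version of functional stochastic gradient descent reaches this limit.
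\end{abstract}

\section{Introduction}

Let $(\bX_i,Y_i)$, $i=1,\dots,n$, be independent observations from the additive model
\begin{equation}\label{model}
Y_i=f(\bX_i)+\varepsilon_i,\qquad f(\bx)=\alpha+\sum_{k=1}^pf_k\big(x^{(k)}\big),\qquad \bx\in[0,1]^p,
\end{equation}
where each $f_k$ has Lebesgue integral zero. One reason to fit such a model is to inspect the curves $f_k$. We therefore study the \emph{component error}
\[
V(\hat f-f)=\sum_{k=1}^p\int_0^1\big(\hat f_k(x)-f_k(x)\big)^2dx .
\]

\subsection{Nonparametric Additive Models and Concurvity}

When the joint density of $\bX$ lies between two positive constants, the component error is controlled by the prediction error. The optimal rate is then $n^{-2s/(2s+1)}$ per component \citep{stone,raskutti}. Without the lower bound, nonzero components can cancel on the support of $\bX$. This is called concurvity \citep{buja}. The usual remedy is to assume that the spaces of functions of different covariates meet at a positive angle \citep{wahl,vdgmuro,gregory}. Recent minimax theory for dependent designs of growing dimension keeps the two-sided density bound and lists its relaxation as an open direction \citep{ferrere}.

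\subsection{Stochastic Gradient Descent}

Building on \citet{zhang}, \citet{ck} introduced functional stochastic gradient descent (F-SGD). They showed that it attains the rate $pn^{-2s/(2s+1)}$ under two-sided density bounds that do not depend on $p$. They also considered the upper bound alone (their Assumption $2'$), and obtained a polynomial rate for the prediction error over a multivariate ellipsoid. That proof has to track the error in $L^2(d\bx)$, for which it gives a bound that grows with $n$.

In an additive model, the $L^2(d\bx)$ error is the component error plus the squared error of the intercept. This raises the question that we answer here. \emph{If the joint density is only bounded above, how small can the component error be made?}

\subsection{Contributions}

Let $C_2$ be the upper bound on the joint density. The rates below hold when $n$ is at least a constant multiple of $(p\log n)^{1+1/(2s)}$.

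\begin{itemize}
\item Suppose the one-dimensional marginal densities are bounded below. For Sobolev components with $s>1/2$, the minimax component error is of order
\[
pn^{-\frac{2s}{2s+1}}+n^{-\frac{2s-1}{2s}} .
\]
The second term is the rate for estimating one Sobolev function at one point \citep{donoho}. It is the entire cost of concurvity, however large $p$ is. For H\"older components, the classical rate holds with no extra term. The estimator does not know the design. F-SGD, with the schedules that are optimal under two-sided bounds, is inconsistent for the components in this setting.

\item Suppose instead that nothing is bounded below. A minimax error of order $p$ might be expected, but for $s>1/2$ it is bounded in $p$. For large $p$, it is of order $\log C_2$ if $s\ge1$, of order $C_2^{4(1-s)}$ if $1/2<s<1$, and of order $p^{1-2s}C_2^{4s}$ if $s<1/2$. The proof rests on a sharp anti-concentration inequality for sums of smooth functions of independent uniform variables. Projected F-SGD attains these orders.
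\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:pre} gives the function classes and assumptions, and Section \ref{sec:est} constructs the estimators. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:disc} lists what remains open. All proofs are in Section \ref{sec:proofs}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_{\bX})$. We write $\|\cdot\|_0$ for the $L^2$ norm under Lebesgue measure $\Leb$, and $|\cdot|$ for the Euclidean norm. An additive function $g$ has centered components $g_k$, and $g_{-k}=g-g_k$ does not depend on $x^{(k)}$. The quantity $V(g)=\sum_k\|g_k\|_0^2$ is the variance of $g$ under $\Leb$. We set $\osc(h)=\sup h-\inf h$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout, $p\ge2$ and $n\ge3$.

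\section{Preliminaries}\label{sec:pre}

\subsection{Function Spaces}

We use the basis $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$, $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$, $j\ge1$. For $h=\sum_j\theta_j\psi_j$, let $\|h\|_s^2=\sum_jj^{2s}\theta_j^2$. The additive Sobolev class is
\[
\cW_p(s,Q)=\Big\{\alpha+\sum_{k=1}^pf_k:\ |\alpha|\le Q,\ \max_k\|f_k\|_s\le Q\Big\}.
\]
The H\"older class $\mathcal C_p(s,Q)$ is defined in the same way, with the periodic H\"older norm of order $s$ (which dominates the supremum norm) in place of $\|\cdot\|_s$.

Let $\cS_J$ be the span of the constant function and the $\psi_j(x^{(k)})$ with $j\le J$ and $k\le p$. It has dimension $d=1+pJ$. The vector $\bpsi(\bx)\in\RR^d$ of its basis functions satisfies $|\bpsi(\bx)|^2\le2d$. We identify elements of $\cS_J$ with their coefficient vectors, and write $g^J$ for the $\|\cdot\|_0$-projection of $g$ onto $\cS_J$.

\subsection{Assumptions}

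\begin{assumption}\label{a:iid}
The observations are i.i.d.\ and follow \eqref{model}, with $\EE[\varepsilon\mid\bX]=0$ and $\EE[\varepsilon^2\mid\bX]\le\sigma^2$ for some $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a:up}
The law $P_{\bX}$ has a density $p_{\bX}\le C_2$ on $[0,1]^p$, where $C_2\ge2$.
\end{assumption}

\begin{assumption}\label{a:marg}
Each $X^{(k)}$ has density at least $C_1\in(0,1]$ on $[0,1]$.
\end{assumption}

Assumption \ref{a:up} is Assumption $2'$ of \citet{ck}. Assumption \ref{a:marg} says that every curve is sampled over its whole domain. It allows the joint support to be disconnected, and it requires no smoothness of the density. It would not suffice alone, since it allows $X^{(1)}=X^{(2)}$.

Let $\cP(C_2)$ be the set of designs satisfying Assumption \ref{a:up}, and let $\cP(C_1,C_2)$ be the subset that also satisfies Assumption \ref{a:marg}. For a function class $\mathcal F$ and a design class $\cP$, define
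\[
R_n(\mathcal F,\cP)=\inf_{\hat f}\ \sup\ \EE V(\hat f-f).
\]
The infimum is over additive estimators. The supremum is over $f\in\mathcal F$, $P_{\bX}\in\cP$ and noise laws satisfying Assumption \ref{a:iid}. Our lower bounds hold even for Gaussian noise and a known design.

\section{Estimators}\label{sec:est}

\subsection{Least Squares with a Window Correction}\label{sec:window}

The following example motivates the construction. Let $\chi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. The \emph{two-block design} has density
\begin{equation}\label{twoblock}
p_{\bX}(\bx)=2\cdot\mathbf 1\big\{\chi(x^{(1)})=\chi(x^{(2)})\big\},
\end{equation}
and its marginals are uniform. The function $\chi(x^{(1)})-\chi(x^{(2)})$ vanishes almost surely, so fitting the data cannot determine its coefficient. Continuity of $f_1$ does determine it. As $X^{(1)}$ crosses $1/2$, the variable $\chi(X^{(2)})$ jumps, while $f_1(X^{(1)})$ hardly changes.

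We show that every design in $\cP(C_1,C_2)$ behaves in a similar way. There are boundedly many poorly determined directions, and each can be measured in a short interval of a single covariate.

Fix integers $J\ge1$, $N\ge2$ and $\ell\ge0$. Divide $[0,1]$ into $N$ equal \emph{cells}. A \emph{window} is a pair $w=(k,I)$, where $I$ is the union of two adjacent cells. Let $\PP_w$ and $\EE_w$ denote probability and expectation given $X^{(k)}\in I$. The letter $q$ always ranges over polynomials of degree at most $\ell$. For additive $u$, define
\[
\Lambda_w(u)=\inf_q\EE_w\min\big\{|u_{-k}(\bX)-q(X^{(k)})|,\,1\big\}.
\]

Split the sample into three parts, each of size at least $\lfloor n/3\rfloor$. For $r=2,3$, let $\hat\EE^{(r)}_w$ be the average over the $n_w^{(r)}$ observations of part $r$ with $X^{(k)}\in I$. An empty average is zero. Let $\hat\Lambda_w^{(r)}$ be the corresponding empirical version of $\Lambda_w$. Put $L=C_2/C_1$ and $m=\lfloor8C_2/C_1^2\rfloor$, and let $\tau,\eta>0$ be the constants of Lemma \ref{lem:window}.

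\begin{enumerate}
\item[(i)] \emph{Fit the well-determined directions.} Let $\hat\Sigma$ be the average of $\bpsi(\bX_i)\bpsi(\bX_i)^T$ over the first part. Let $E\subset\cS_J$ be spanned by its eigenvectors with eigenvalue below $\tau$. Let $\tilde f$ be the least squares fit to the first part over the orthogonal complement of $E$ in $\cS_J$. If $\dim E=0$ or $\dim E>m$, set $\hat u=0$ and skip the next two steps.

\item[(ii)] \emph{Locate the windows.} Take an $\eta/(8\sqrt L)$-net of the $\|\cdot\|_0$-unit sphere of $E$ with at most $K=(1+16\sqrt L/\eta)^m$ points. For each net point $v$, choose a window $w(v)$ that maximizes $\hat\Lambda^{(2)}_w(v)$. Let $\mathcal I$ be the set of chosen windows.

\item[(iii)] \emph{Fit the remaining directions.} Let
\[
\hat u\in\operatorname*{argmin}_{u\in E}\sum_{w=(k,I)\in\mathcal I}\min_q\hat\EE_w^{(3)}\big(Y-\tilde f_{-k}(\bX)-u_{-k}(\bX)-q(X^{(k)})\big)^2 .
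\]
\end{enumerate}
The \emph{window estimator} $\hat f$ is obtained from $\tilde f+\hat u$ by projecting each component onto the ball $\{\|h\|_0\le Q\}$.

\subsection{Projected Functional Stochastic Gradient Descent}

F-SGD starts from $\hat f_0=0$ and performs the update
\begin{equation}\label{fsgd}
\hat f_i=\hat f_{i-1}+\gamma_i\big(Y_i-\hat f_{i-1}(\bX_i)\big)\,\bpsi(\bX_i)^T\bpsi(\cdot),
\end{equation}
where $\bpsi$ is the basis of $\cS_{J_i}$. In \emph{projected F-SGD}, we hold $\gamma_i=\gamma$ and $J_i=J$ fixed. After each update we take the $\|\cdot\|_0$-projection onto $\cW_p(s,Q)\cap\cS_J$. This projection acts separately on the intercept and on each component.

\section{Main Results}\label{sec:main}

\subsection{Oracle Inequality and Minimax Rates}

Our first result separates the usual bias and variance of a series estimator from those of one local polynomial fit. Define
\[
\omega_N(f)=\max_{w=(k,I)}\ \inf_q\ \sup_{x\in I}|f_k(x)-q(x)|.
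\]
This is a maximum over the components, and not a sum.

\begin{theorem}\label{thm:oracle}
Suppose Assumptions \ref{a:iid}--\ref{a:marg} hold and $\max_k\|f_k\|_0\le Q$. There are positive constants $c_0,C_0,C$, depending only on $C_1,C_2,\ell$, with the following property. If $J\le c_0N$ and $n\ge C_0(pJ+N)\log n$, then the window estimator satisfies
\[
\EE V(\hat f-f)\le C\Big\{\|f-f^J\|_0^2+\frac{\sigma^2pJ}{n}+\omega_N(f)^2+\frac{\sigma^2N}{n}+\frac{pQ^2}{n}\Big\}.
\]
\end{theorem}

Choosing $J$ and $N$ separately gives the optimal rates.

\begin{theorem}\label{thm:rate}
There is a constant $C_0$ such that, whenever $n\ge C_0(p\log n)^{1+1/(2s)}$,
\begin{align}
R_n\big(\cW_p(s,Q),\cP(C_1,C_2)\big)&\asymp pn^{-\frac{2s}{2s+1}}+n^{-\frac{2s-1}{2s}}&&\text{if }s>1/2,\label{sobrate}\\
R_n\big(\mathcal C_p(s,Q),\cP(C_1,C_2)\big)&\asymp pn^{-\frac{2s}{2s+1}}&&\text{if }s>0.\label{holrate}
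\end{align}
Here $C_0$ and the implied constants depend only on $s,Q,\sigma,C_1,C_2$. The window estimator attains both rates.
\end{theorem}

For fixed $p$, the second term of \eqref{sobrate} dominates, so concurvity changes the exponent. Once $p\ge n^{1/(2s(2s+1))}$, the first term dominates and the classical rate returns. For $s=2$, the rate is $pn^{-4/5}+n^{-3/4}$ and the change occurs at $p=n^{1/20}$. For $s<1/2$ we have $\|\chi\|_s<\infty$, so Sobolev components are not identifiable under \eqref{twoblock}.

\begin{remark}
The rate \eqref{sobrate} cannot be deduced from a bound on the prediction error alone. For small $\delta$, the function $g_\delta\in\cW_p(s,Q)$ in \eqref{gdelta} has $\|g_\delta\|^2\le C\delta^{2s}$ and $V(g_\delta)\ge c\delta^{2s-1}$. A prediction error of $pn^{-2s/(2s+1)}$ is therefore compatible with the much larger component error $(pn^{-2s/(2s+1)})^{1-1/(2s)}$.
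\end{remark}

The next result shows that F-SGD can fail under these assumptions. It covers both minimax schedules of \citet{ck}, which eventually have $\gamma_i\asymp1/i$ and $J_i\asymp i^{1/(2s+1)}$.

\begin{proposition}\label{prop:fsgd}
Let $s>1/2$, and suppose Assumption \ref{a:iid} holds with the design \eqref{twoblock}. Consider \eqref{fsgd} with a deterministic schedule such that $0\le\gamma_i\to0$ and $\sum_i\gamma_i(1+J_i)^{-1/2}<\infty$. Then there is $f\in\cW_p(s,Q)$ with $\inf_n\EE V(\hat f_n-f)>0$.
\end{proposition}

\subsection{Designs with No Lower Bound}

We now drop Assumption \ref{a:marg}. A component can then be changed, without affecting the data, wherever its marginal density vanishes. To describe how large the unidentifiable part can be, define
\[
\Delta_s(p,C_2)=
\begin{cases}
\min\{p,\ \log C_2\},& s\ge1,\\[2pt]
\min\{p,\ C_2^{4(1-s)},\ (pC_2^2)^{1-s}\},& 1/2<s<1,\\[2pt]
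\min\{p,\ p^{1-2s}C_2^{4s}\},& 0<s<1/2.
\end{cases}
\]

\begin{theorem}\label{thm:stab}
Let $s>0$ with $s\ne1/2$. There are $c,C>0$, depending only on $s$, such that the following hold for all $p\ge2$ and $C_2\ge2$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:up}, every additive $g$ with $\max_k\|g_k\|_s\le Q$ satisfies
\[
V(g)\le C\big\{C_2^2\|g\|^2+Q^2\Delta_s(p,C_2)\big\}.
\]
\item[(b)] There are $P_{\bX}\in\cP(C_2)$ and $g\in\cW_p(s,Q)$ with $\|g\|=0$ and $V(g)\ge cQ^2\Delta_s(p,C_2)$.
\end{enumerate}
\end{theorem}

The extremal functions explain the transition at $s=1$. For $s\ge1$, one can do no better, up to constants, than to hide about $\log C_2$ bumps in gaps of the marginals. For $1/2<s<1$, steep staircases have small Sobolev norm. A sum of many staircases usually takes values in a lattice, so it can vanish on a set whose measure is only polynomially small.

\begin{theorem}\label{thm:proj}
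Let $s>0$ with $s\ne1/2$. There is $C_0=C_0(s,Q,\sigma,C_2)$ such that, whenever $n\ge C_0(p\log n)^{1+1/(2s)}$,
\[
R_n\big(\cW_p(s,Q),\cP(C_2)\big)\asymp\Delta_s(p,C_2).
\]
The implied constants depend only on $s,Q,\sigma$. The upper bound is attained by the last iterate of projected F-SGD with $J=\lceil n^{1/(2s+1)}\rceil$ and $\gamma=1/(4dC_2^2)$.
\end{theorem}

\subsection{Comparisons with Prior Work}

\subsubsection{Density and Angle Conditions}

The results of \citet{stone}, \citet{ck} and \citet{ferrere} control the component error when the joint density is bounded below. Those of \citet{wahl}, \citet{vdgmuro} and \citet{gregory} use a positive angle between component spaces. Both kinds of condition fail for \eqref{twoblock}. We are not aware of an earlier minimax rate for the components over a design class that permits exact concurvity, even for $p=2$.

\subsubsection{Identification and Extrapolation}

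\citet{dongma} bound the extrapolation error of additive functions through spectral properties of the design. They point out that block-diagonal designs are an obstruction when the components are arbitrary. Theorem \ref{thm:rate} shows that smoothness overcomes this obstruction, and gives the cost. That differentiability can identify additive components is known qualitatively in econometrics \citep{newey}.

\subsubsection{Techniques}

Step (i) isolates the smallest additive principal components of \citet{donnell}. For a fixed design, compactness implies that only finitely many of these have small variance; see also \citet{breiman}. Lemma \ref{lem:dim} is a version that is uniform in $p$. Step (iii) uses the idea of regression discontinuity \citep{hahn}, and the truncation in $\Lambda_w$ follows the small-ball method \citep{km}. The main new ingredient is Lemma \ref{lem:window}, which shows that suitable windows always exist.

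Theorem \ref{thm:stab} uses the inequalities of \citet{esseen} and a level-set argument in the manner of \citet{halasz}. Smoothness enters through Lemma \ref{lem:lattice}, which counts transitions as in the phase-field estimate of \citet{modica}.

\section{Discussion and Conclusion}\label{sec:disc}

An upper bound on the joint density already limits concurvity strongly. For $s>1/2$, the resulting loss does not accumulate over the components, whether or not the marginals are bounded below.

Several points remain open. Our range of sample sizes is narrower by a logarithmic factor than the range $n\ge C_0p^{1+1/(2s)}$ of \citet{ck}. Theorem \ref{thm:rate}, unlike Theorem \ref{thm:proj}, does not give the sharp dependence on $C_2$, and its constants are large. The boundary case $s=1/2$ is not treated for Sobolev classes. Both estimators are tuned using the class parameters. Finally, the window estimator uses a $d\times d$ Gram matrix, and we do not know whether \eqref{sobrate} can be attained with storage comparable to that of F-SGD.

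\section{Proofs}\label{sec:proofs}

We first prove four lemmas. The constants $c$ and $C$ may change from line to line, and depend only on the parameters allowed in the statement being proved.

For additive $g$, let $Z_k=g_k(U)-g_k(U')$, where $U,U'$ are independent and uniform on $[0,1]$. Under $\Leb$, the function $g$ is a sum of independent variables. Two inequalities of \citet{esseen} (see also \citealp[Chapter III]{petrov}) give, for all $\epsilon>0$ and an absolute constant $C$,
\begin{align}
\Leb(|g|\le2\epsilon)&\le C\Big(\sum_k\EE\min\{Z_k^2/\epsilon^2,1\}\Big)^{-1/2},\label{ess1}\\
\Leb(|g|\le2\epsilon)&\le C\epsilon\int_0^{1/\epsilon}\Big|\int e^{2\pi\mathrm itg(\bx)}d\bx\Big|\,dt.\label{ess2}
\end{align}
In the other direction, Markov's inequality and Assumption \ref{a:up} give
\begin{equation}\label{markov}
\Leb(|g|\le2\epsilon)\ge\frac1{2C_2}\qquad\text{for all }\epsilon>\|g\|.
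\end{equation}

\begin{lemma}\label{lem:osc}
Under Assumption \ref{a:up}, for every additive $g$ and every $\epsilon>\|g\|$,
\[
\sum_k\EE\min\{Z_k^2,\epsilon^2\}\le CC_2^2\epsilon^2,
\]
where $C$ is absolute. In particular, $V(g)^{1/2}\le CC_2\big(\|g\|+\max_k\osc(g_k)\big)$.
\end{lemma}

\begin{proof}
Combine \eqref{ess1} and \eqref{markov}. If $\epsilon$ also exceeds every $\osc(g_k)$, the left side equals $2V(g)$.
\end{proof}

\begin{lemma}\label{lem:dim}
Under Assumptions \ref{a:up} and \ref{a:marg}, any subspace of $\cS_J$ on which $\|u\|^2\le(C_1/2)\|u\|_0^2$ has dimension at most $m$.
\end{lemma}

\begin{proof}
Partition $\Sigma=\EE\bpsi(\bX)\bpsi(\bX)^T$ into blocks, one for the intercept and one for each covariate. Write $\Sigma=\Sigma_{\rm diag}+\Sigma_{\rm off}$ accordingly. Assumption \ref{a:marg} gives $\Sigma_{\rm diag}\succeq C_1\mathrm{Id}$.

The entries in the off-diagonal blocks are the Lebesgue inner products of $p_{\bX}$ with the functions $\psi_j(x^{(k)})$ and $\psi_j(x^{(k)})\psi_{j'}(x^{(k')})$, $k<k'$. These functions are orthonormal, and each occurs twice. By Bessel's inequality, $\|\Sigma_{\rm off}\|_F^2\le2\int p_{\bX}^2\le2C_2$.

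Every unit vector $u$ of the subspace has $u^T\Sigma_{\rm off}u\le-C_1/2$, and hence $|\Sigma_{\rm off}u|^2\ge C_1^2/4$. Summing over an orthonormal basis bounds the dimension by $8C_2/C_1^2$.
\end{proof}

Under Assumptions \ref{a:up} and \ref{a:marg}, the law of $\bX$ given $X^{(k)}\in I$ is at most $L$ times the uniform law on the slab $\{x^{(k)}\in I\}$, for every interval $I$. In particular,
\begin{equation}\label{dom}
\EE\big[h(\bX)\mid X^{(k)}\in I\big]\le L\int h\,d\bx\qquad\text{if $h\ge0$ does not depend on $x^{(k)}$.}
\end{equation}

\begin{lemma}\label{lem:window}
There are $\tau\in(0,C_1/4]$ and $\eta,c_0\in(0,1/4]$, depending only on $C_1,C_2,\ell$, such that the following holds under Assumptions \ref{a:up} and \ref{a:marg}. If $J\le c_0N$ and $u\in\cS_J$ satisfies $\|u\|_0=1$ and $\|u\|^2\le2\tau$, then $\max_w\Lambda_w(u)\ge\eta$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda_w(u)<\eta$ for every window. The constants $C$ below do not depend on $\tau$, $\eta$ or $c_0$.

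\emph{Step 1: $u_{-k}$ is nearly constant in each window.} Fix $w=(k,I)$. By Markov's inequality, some polynomial $q$ satisfies
\[
\PP_w\big(|u_{-k}-q(X^{(k)})|>\sqrt\eta\big)\le\sqrt\eta\le1/2 .
\]
The complementary event thus has uniform measure at least $1/(2L)$ in the slab. By Fubini's theorem, there is a value $a$ of $u_{-k}$ such that $|q-a|\le\sqrt\eta$ on a set $A\subset I$ with $\Leb(A)\ge\Leb(I)/(2L)$. The Remez inequality \citep[Section 5.1]{borwein} gives
\[
\sup_I|q-a|\le\Big(\frac{4\Leb(I)}{\Leb(A)}\Big)^{\ell}\sup_A|q-a|\le(8L)^\ell\sqrt\eta .
\]
Hence $\PP_w(|u_{-k}-a|>C\sqrt\eta)\le\sqrt\eta$. By \eqref{dom}, $\EE_wu_{-k}^2\le L$, and therefore $|a|\le C$. The Cauchy--Schwarz inequality now yields $\EE_w|u_{-k}-a|\le C\eta^{1/4}$.

\emph{Step 2: the constant cannot drift.} Let $b_k$ be the step function whose value on the $l$-th cell is $b_{kl}=\EE[u_{-k}\mid X^{(k)}\in\text{cell }l]$. Each cell of a window has $\PP_w$-probability at least $1/(2L)$. Step 1 therefore gives, with $\zeta=C\eta^{1/4}$,
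\[
\EE\big[|u_{-k}-b_{kl}|\bigm|X^{(k)}\in\text{cell }l\big]\le\zeta,\qquad|b_{kl}-b_{k,l+1}|\le\zeta .
\]
By the first inequality and \eqref{dom}, $\Leb(|u_{-k}-b_{kl}|\le2\zeta)\ge1/(2L)$. By the second, every $y\in[\min b_k,\max b_k]$ is within $\zeta$ of some $b_{kl}$. Consequently,
\[
\frac{\osc(b_k)}{2L}\le\int_\RR\Leb\big(|u_{-k}-y|\le3\zeta\big)\,dy=6\zeta .
\]

\emph{Step 3: $u_k$ is close to $-b_k$, up to a constant.} Let $\bar u_k$ and $z_k$ be the conditional expectations of $u_k(X^{(k)})$ and of $u(\bX)-\EE u(\bX)$, respectively, given the cell containing $X^{(k)}$. Then
\begin{equation}\label{decomp}
u_k+b_k=(u_k-\bar u_k)+z_k+\EE u(\bX).
\end{equation}
On each cell, $|u_k-\bar u_k|$ is at most the integral of $|u_k'|$ over that cell. Hence
\[
\|u_k-\bar u_k\|_0\le N^{-1}\|u_k'\|_0\le2\pi c_0\|u_k\|_0 .
\]
Next, the function $\phi=(u-\EE u(\bX))p_{\bX}$ has Lebesgue integral zero. Its one-dimensional marginals $\phi_k$ are its projections onto mutually orthogonal subspaces of $L^2(d\bx)$, so $\sum_k\|\phi_k\|_0^2\le\|\phi\|_0^2\le2C_2\tau$. On each cell, $|z_k|$ is at most $1/C_1$ times the Lebesgue average of $|\phi_k|$. Thus $\sum_k\|z_k\|_0^2\le C\tau$. With $b(\bx)=\sum_kb_k(x^{(k)})$, it follows from \eqref{decomp} that
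\[
V(u+b)^{1/2}\le C(c_0+\sqrt\tau).
\]

\emph{Step 4: conclusion.} Let $\mu=\int(u+b)\,d\bx$. Then
\[
\|b-\mu\|\le\|u\|+\sqrt{C_2V(u+b)}\le C(c_0+\sqrt\tau).
\]
Lemma \ref{lem:osc}, applied to $b-\mu$, and Step 2 give $V(b)^{1/2}\le C(c_0+\sqrt\tau+\eta^{1/4})$. By Step 3, the same bound holds for $V(u)^{1/2}$. The intercept of $u$ is at most $\|u\|+\sqrt{C_2V(u)}$ in absolute value. We conclude that
\[
1=\|u\|_0\le C(c_0+\sqrt\tau+\eta^{1/4}),
\]
which is false when $c_0,\tau,\eta$ are small enough.
\end{proof}

The last lemma says that a smooth function cannot stay close to a fine lattice. Define $D_k(t)=\EE\dist(tZ_k,\ZZ)^2$.

\begin{lemma}\label{lem:lattice}
Let $1/2<s\le1$ and $\beta=(2-2s)/(2s-1)$. Suppose $\|g_k\|_s\le1$, and let $\kappa_k=\osc(g_k)$ and $t>0$. If $t\kappa_k\le1/2$, then $D_k(t)=2t^2\|g_k\|_0^2$. Otherwise $D_k(t)\ge c\,\kappa_k^2(\kappa_k/t)^\beta$, where $c>0$ depends only on $s$.
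\end{lemma}

\begin{proof}
The first claim holds because $|tZ_k|\le1/2$. For the second, choose $y$ with
\[
\int_0^1\dist\big(tg_k(x)-y,\ZZ\big)^2dx\le D_k(t).
\]
The function $tg_k-y$ is continuous, and its range has length $t\kappa_k>1/2$. This range contains $M\ge t\kappa_k$ intervals of the form $[j/16,(j+1)/16]$, $j\in\ZZ$, at distance at least $1/16$ from $\ZZ$. For each of them, there is an open interval in $[0,1]$ that is mapped into its interior and whose endpoints are mapped to its two endpoints. These intervals $I_1,\dots,I_M$ are disjoint, and their lengths $\lambda_j$ satisfy $\sum_j\lambda_j\le256D_k(t)$.

Let $[h]_I^2=\iint_{I\times I}|h(x)-h(x')|^2|x-x'|^{-1-2s}dx\,dx'$ if $s<1$, and $[h]_I^2=\int_I(h')^2$ if $s=1$. Parseval's identity gives $\sum_j[g_k]_{I_j}^2\le[g_k]_{(0,1)}^2\le C$. Morrey's inequality states that
\[
|h(x)-h(x')|^2\le C\Leb(I)^{2s-1}[h]_I^2\qquad(x,x'\in I).
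\]
For $s<1$ this is \citet[Theorem 8.2]{dinezza}, after subtracting the mean and rescaling. For $s=1$ it is the Cauchy--Schwarz inequality. Since $g_k$ changes by $1/(16t)$ across each $I_j$, Jensen's inequality gives
\[
Ct^2\ge\sum_{j=1}^M\lambda_j^{1-2s}\ge M^{2s}\big(256D_k(t)\big)^{1-2s}.
\]
Thus $D_k(t)^{2s-1}\ge c\,t^{2s-2}\kappa_k^{2s}$. This is the claim, because $2s/(2s-1)=2+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Take $\tau,\eta,c_0$ from Lemma \ref{lem:window}.

\emph{The first fit.} Let $u^*$ be the projection of $f^J$ onto $E$, and put $\xi=f-\tilde f-u^*$. Let $n_1$ be the size of the first part. Since $E$ is invariant under $\hat\Sigma$,
\[
\tilde f-(f^J-u^*)=A\,\big((f-f^J)(\bX_i)+\varepsilon_i\big)_{i\le n_1},
\]
where the least squares matrix $A$ depends only on the covariates and satisfies $AA^T\preceq(\tau n_1)^{-1}\mathrm{Id}$. Using $\|f-f^J\|^2\le C_2\|f-f^J\|_0^2$, we obtain
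\begin{equation}\label{xi}
\EE\|\xi\|_0^2\le C\big(\|f-f^J\|_0^2+\sigma^2pJ/n\big).
\end{equation}

\emph{A good event.} The matrices $\bpsi(\bX_i)\bpsi(\bX_i)^T-\Sigma$ have operator norm at most $2d$, and their second moment has norm at most $2dC_2$. The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} gives
\[
\PP\big(\|\hat\Sigma-\Sigma\|_{\rm op}>\tau\big)\le2d\,e^{-cn/d}\le1/n
\]
for large $C_0$. Let $\Omega_1$ be the complementary event. On $\Omega_1$, every $u\in E$ satisfies $\|u\|^2\le2\tau\|u\|_0^2$. So $\dim E\le m$ by Lemma \ref{lem:dim}, and Lemma \ref{lem:window} applies to the unit sphere of $E$.

Let $\Omega_2$ be the event that, for $r=2,3$ and every window $w$,
\[
n_w^{(r)}\ge\frac{C_1n}{4N},\qquad\sup_{u\in E}\big|\hat\Lambda_w^{(r)}(u)-\Lambda_w(u)\big|\le\eta/8 .
\]
Condition on a first part in $\Omega_1$, and fix $r$ and $w$. The first requirement fails with probability at most $e^{-cn/N}$, by the Chernoff bound. For the second, use
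\[
\min\{|h|,1\}=\int_0^1\big(\mathbf 1\{h>t\}+\mathbf 1\{-h>t\}\big)dt
\]
with $h=u_{-k}-q$. The sets that occur are positivity sets of functions in a vector space of dimension at most $m+\ell+1$. Their VC dimension is at most that number. Given which observations fall in the window, those observations are i.i.d.\ from $\PP_w$. By the Vapnik--Chervonenkis inequality \citep[Theorems 12.5 and 13.9]{dgl}, the second requirement then fails with probability at most $8(n+1)^{m+\ell+1}\exp(-cn_w^{(r)})$. There are at most $pN\le n^2$ windows. For large $C_0$, the event $\Omega=\Omega_1\cap\Omega_2$ therefore has probability at least $1-2/n$. It depends only on the covariates.

\emph{The second fit.} Work on $\Omega$. If $E=\{0\}$, then $\hat u=u^*$, so assume otherwise. Each net point $v$ satisfies $\Lambda_{w(v)}(v)\ge3\eta/4$. By \eqref{dom}, each $\Lambda_w$ is $\sqrt L$-Lipschitz with respect to $\|\cdot\|_0$. For a unit vector $u\in E$ with nearest net point $v$, it follows that
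\begin{equation}\label{seen}
\hat\Lambda^{(3)}_{w(v)}(u)\ge\frac{3\eta}4-\frac\eta8-\frac\eta8=\frac\eta2 .
\end{equation}

For $w=(k,I)\in\mathcal I$, consider vectors indexed by the third-part observations in $w$. Let $\Pi_w$ be $(n_w^{(3)})^{-1/2}$ times the orthogonal projection that removes the polynomials $q(X^{(k)})$. Define a linear map on $E$ by $Tu=(\Pi_wu_{-k})_{w\in\mathcal I}$. By \eqref{seen} and homogeneity, $|Tu|\ge(\eta/2)\|u\|_0$.

We have $Y-\tilde f_{-k}-u^*_{-k}=f_k+\xi_{-k}+\varepsilon$. Hence $T(\hat u-u^*)$ is the orthogonal projection of the vector $(\Pi_w(f_k+\xi_{-k}+\varepsilon))_{w\in\mathcal I}$ onto the range of $T$, which has dimension at most $m$. Condition on the first two parts and on all covariates. The noise vector $(\Pi_w\varepsilon)_{w\in\mathcal I}$ is then centered, with covariance of norm at most $K\sigma^2/\min_wn_w^{(3)}$. The factor $K$ allows for overlapping windows. The conditional expectation of $\|\hat u-u^*\|_0^2$ is therefore at most
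\[
C\Big\{\omega_N(f)^2+\sum_{w=(k,I)\in\mathcal I}\hat\EE_w^{(3)}\xi_{-k}^2+\frac{\sigma^2N}n\Big\}.
\]
Both $\xi$ and $\mathcal I$ are determined by the first two parts. Given those parts, \eqref{dom} shows that $\hat\EE_w^{(3)}\xi_{-k}^2$ has expectation at most $L\|\xi_{-k}\|_0^2\le L\|\xi\|_0^2$, however narrow the window is. Thus
\begin{equation}\label{uhat}
\EE\big[\|\hat u-u^*\|_0^2\mathbf 1_\Omega\big]\le C\big\{\omega_N(f)^2+\EE\|\xi\|_0^2+\sigma^2N/n\big\}.
\end{equation}

Finally, $\tilde f+\hat u-f=(\hat u-u^*)-\xi$. Projecting the components does not increase the error, and it ensures $V(\hat f-f)\le4pQ^2$ off $\Omega$. The theorem follows from \eqref{xi}, \eqref{uhat} and $\PP(\Omega^c)\le2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bounds.} Take $\ell=\lfloor s\rfloor$ and $J=\lceil n^{1/(2s+1)}\rceil$. In both classes, $\|f-f^J\|_0^2\le CpJ^{-2s}$. For H\"older components this is Jackson's theorem, and Taylor's theorem also gives $\omega_N(f)\le CN^{-s}$. The choice $N=\lceil J/c_0\rceil$ then yields the upper bound in \eqref{holrate}.

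For a Sobolev component $f_k=\sum_j\theta_j\psi_j$, apply Taylor's theorem to the terms with $j\le N$. The Cauchy--Schwarz inequality gives
\[
\inf_q\sup_I|f_k-q|\le C\sum_{j\le N}(j/N)^{\ell+1}|\theta_j|+C\sum_{j>N}|\theta_j|\le CN^{1/2-s}.
\]
The choice $N=\lceil2n^{1/(2s)}/c_0\rceil$ yields the upper bound in \eqref{sobrate}. In both cases $N\log n=o(n)$, so the conditions of Theorem \ref{thm:oracle} hold when $C_0$ is large.

\emph{Lower bounds.} Let the noise be $\mathcal N(0,\sigma^2)$. The first term is classical. Take the uniform design and a nonzero smooth function $B$ supported in $(0,1)$ with integral zero. Let $f_k(x)=cJ^{-s}\sum_{j=0}^{J-1}\pm B(Jx-j)$, with all $pJ$ signs free. For small $c$ these functions belong to both classes, by interpolation between integer orders. Changing one sign changes $f$ by order $J^{-2s-1}\asymp1/n$ in squared norm. Assouad's lemma \citep[Theorem 2.12]{tsybakov} gives the lower bound $cpJ^{-2s}$.

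For the second term, take the design \eqref{twoblock} and $\delta\le1/16$. Let $\chi_\delta$ be the periodic convolution of $\chi$ with a fixed smooth probability density, rescaled to have support in $[-\delta,\delta]$. Then $\chi_\delta$ is centered, $|\chi_\delta|\le1$, and $\chi_\delta=\chi$ outside a set of measure $4\delta$. Its $j$-th coefficient is at most $Cj^{-1}(1+j\delta)^{-s-1}$ in absolute value, so $\|\chi_\delta\|_s^2\le C\delta^{1-2s}$. With $\rho=c\delta^{s-1/2}$, the function
\begin{equation}\label{gdelta}
g_\delta(\bx)=\rho\big(\chi_\delta(x^{(1)})-\chi_\delta(x^{(2)})\big)
\end{equation}
belongs to $\cW_p(s,Q)$. It satisfies $V(g_\delta)\ge\rho^2$ and $\|g_\delta\|^2\le32\rho^2\delta$.

Take $\delta=n^{-1/(2s)}/16$. The Kullback--Leibler divergence between the samples generated by $0$ and $g_\delta$ is $n\|g_\delta\|^2/(2\sigma^2)\le C$. The two-point bound \citep[Theorem 2.2]{tsybakov} gives a risk of at least $c\rho^2\asymp n^{-(2s-1)/(2s)}$.
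\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fsgd}]
Let $\bar f_i=\EE\hat f_i$. Taking expectations in \eqref{fsgd} gives
\[
\bar f_i=\bar f_{i-1}+\gamma_iG_i(f-\bar f_{i-1}),\qquad G_ih=\sum_\psi\langle h,\psi\rangle\psi,
\]
where the sum is over the basis of $\cS_{J_i}$. On $L^2(P_{\bX})$, the operator $G_i$ is positive semidefinite, and its norm is at most $2$ by Bessel's inequality. Since $\gamma_i\le1$ eventually, $\|f-\bar f_i\|\le C\|f\|$ for all $i$. Here $C$ depends only on the schedule.

The function $\nu(\bx)=\chi(x^{(1)})-\chi(x^{(2)})$ vanishes almost surely. Hence $\|\nu^J\|=\|\nu^J-\nu\|\le C(1+J)^{-1/2}$, and
\[
\Big|\int\bar f_n\nu\,d\bx\Big|=\Big|\sum_{i=1}^n\gamma_i\langle f-\bar f_{i-1},\nu^{J_i}\rangle\Big|\le C\|f\|
\]
uniformly in $n$. Take $f=g_\delta$ from \eqref{gdelta}. Then $\int f\nu\,d\bx\ge\rho$ and $\|f\|\le\rho\sqrt{32\delta}$. For a small fixed $\delta$, we get $\int(f-\bar f_n)\nu\,d\bx\ge\rho/2$ for all $n$. Since $\nu$ is centered and $\|\nu\|_0^2=2$, it follows that $\EE V(\hat f_n-f)\ge V(\bar f_n-f)\ge\rho^2/8$.
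\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By scaling, take $Q=1$.

\emph{Part (a).} Write $V=V(g)$, and assume $V>0$. Trivially $V\le p$. Fix $\epsilon>\|g\|$. It suffices to prove the bound with $\epsilon$ in place of $\|g\|$.

Suppose first that $s<1/2$, and let $\pi_k=\PP(|Z_k|>\epsilon)$. Lemma \ref{lem:osc} gives $\sum_k\pi_k\le CC_2^2$. The Sobolev embedding into $L^{2/(1-2s)}$ and H\"older's inequality give $\EE Z_k^2\mathbf 1\{|Z_k|>\epsilon\}\le C\pi_k^{2s}$. By Lemma \ref{lem:osc} again and concavity,
\[
2V\le CC_2^2\epsilon^2+C\sum_k\pi_k^{2s}\le CC_2^2\epsilon^2+Cp^{1-2s}C_2^{4s}.
\]

For $s>1/2$, the Sobolev norms increase with $s$, so we may assume $s\le1$. Let $D=\sum_kD_k$. The inequality $\cos(2\pi y)\le1-8\dist(y,\ZZ)^2$ gives
\[
\Big|\int e^{2\pi\mathrm itg}\,d\bx\Big|^2=\prod_k\EE\cos(2\pi tZ_k)\le e^{-8D(t)}.
\]
By \eqref{ess2} and \eqref{markov},
\begin{equation}\label{fourier}
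\frac1{C_2}\le C\epsilon\int_0^{1/\epsilon}e^{-4D(t)}dt .
\end{equation}
For each $t>0$, at least half of $V$ comes from indices in one of the two cases of Lemma \ref{lem:lattice}. In the second case, we have both $\kappa_k>1/(2t)$ and $\kappa_k\ge\|g_k\|_0$. Applying Jensen's inequality to the sum of $\|g_k\|_0^{2+\beta}$, we obtain
\begin{equation}\label{dich}
D(t)\ge t^2V\qquad\text{or}\qquad D(t)\ge cV\max\big\{t^{-2\beta},\ t^{-\beta}(V/p)^{\beta/2}\big\}.
\end{equation}

If $s=1$, then $\beta=0$, and \eqref{fourier} becomes $1/C_2\le C\epsilon V^{-1/2}+Ce^{-cV}$. Hence $V\le C(C_2^2\epsilon^2+\log C_2)$.

If $s<1$, set $t_*=\max\{V^{1/(2\beta)},\,V^{1/\beta}(V/p)^{1/2}\}$. For $y\ge1$, let $A_y=\{t\in[0,1/\epsilon]:D(t)\le y\}$. The function $\sqrt D$ is even and subadditive, so $D(t-t')\le4y$ for $t,t'\in A_y$. By \eqref{dich},
\[
|t-t'|\le2\sqrt{y/V}\qquad\text{or}\qquad|t-t'|\ge c\,t_*y^{-1/\beta}.
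\]
Cover $[0,1/\epsilon]$ by intervals of half the latter length. Each meets $A_y$ in a set of diameter at most $2\sqrt{y/V}$, so
\[
\Leb(A_y)\le C\sqrt{y/V}\,\Big(1+\frac{y^{1/\beta}}{\epsilon t_*}\Big).
\]
The integral in \eqref{fourier} is at most $\sum_{y=1}^\infty e^{-4(y-1)}\Leb(A_y)$. Therefore $1/C_2\le CV^{-1/2}(\epsilon+1/t_*)$. Either $V\le CC_2^2\epsilon^2$, or
\[
\max\big\{V^{\frac1{4(1-s)}},\ p^{-1/2}V^{\frac1{2(1-s)}}\big\}=t_*\sqrt V\le CC_2 .
\]
The latter gives $V\le C\min\{C_2^{4(1-s)},(pC_2^2)^{1-s}\}$, which completes part (a).

\emph{Part (b).} It suffices to find $g\in\cW_p(s,1)$ with $V(g)\ge c\Delta_s(p,C_2)$ and $\Leb(g=0)\ge1/C_2$. The uniform law on $\{g=0\}$ is then the required design.

For a nonconstant periodic function $h$, write $h^\circ=h-\int h$. For an integer $1\le r\le p/2$, set
\[
g(\bx)=\|h^\circ\|_s^{-1}\sum_{k=1}^r\big(h(x^{(2k-1)})-h(x^{(2k)})\big).
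\]
Then $g\in\cW_p(s,1)$ and $V(g)=2r\|h^\circ\|_0^2/\|h^\circ\|_s^2$.

Suppose $h$ is integer-valued outside a set of measure $1/(2r)$. Let $S$ be a sum of $r$ independent copies of $h(U)$. With probability at least $1/4$, $S$ is an integer within two standard deviations of its mean. By the Cauchy--Schwarz inequality,
\begin{equation}\label{atom}
\Leb(g=0)\ge\sum_{z\in\ZZ}\PP(S=z)^2\ge\frac1{16\,(1+4\sqrt r\,\|h^\circ\|_0)} .
\end{equation}
We use three choices of $h$.

\emph{Bumps.} Let $h$ be smooth and supported in $(0,1/4)$, and let $r=\min\{\lfloor p/2\rfloor,\lfloor\log_2C_2\rfloor\}$. Then $\Leb(g=0)\ge(3/4)^{2r}\ge1/C_2$ and $V(g)\asymp r$. This settles $s\ge1$. It also settles $1/2<s<1$ when $C_2$ is below any fixed constant.

\emph{Staircases.} Let $1/2<s<1$, and let $H\ge2$ be an integer. Start from $\lfloor2H\min\{x,1-x\}\rfloor$, redefined to equal $H-1$ at $x=1/2$. Obtain $h$ by replacing each unit jump by a centered linear ramp of width $\delta=1/(4rH)$. The ramps have total length at most $1/(2r)$. Each of the values $0,\dots,H-1$ is still taken on a set of measure at least $1/(2H)$, so $\|h^\circ\|_0\asymp H$.

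The increment $h(\cdot+t)-h$ has $L^1$ norm at most $2Ht$ and supremum norm at most $C(\min\{t/\delta,1\}+Ht)$. Therefore
\[
\|h^\circ\|_s^2\asymp\int_0^1\frac{\|h(\cdot+t)-h\|_0^2}{t^{1+2s}}\,dt\le C\big(H\delta^{1-2s}+H^2\big),
\]
and $V(g)\ge c\min\{r,(rH)^{2-2s}\}$. By \eqref{atom}, $\Leb(g=0)\ge c/(H\sqrt r)$. For a small constant $c'$ and $C_2\ge1/c'$, take
\[
r=\min\big\{\lfloor p/2\rfloor,\lfloor(c'C_2)^2\rfloor\big\},\qquad H=\lfloor2c'C_2/\sqrt r\rfloor .
\]
Then $\Leb(g=0)\ge1/C_2$ and $V(g)\ge c\min\{r,(rC_2^2)^{1-s}\}\ge c\Delta_s(p,C_2)$.

\emph{Spikes.} Let $s<1/2$, $r=\lfloor p/2\rfloor$ and $h=\mathbf 1_{[0,\delta]}$, where $\delta=\min\{1/2,c'C_2^2/p\}$. Then $\|h^\circ\|_0^2\asymp\delta$ and
\[
\|h^\circ\|_s^2\le C\sum_jj^{2s}\min\{\delta,1/j\}^2\le C\delta^{1-2s}.
\]
So $V(g)\ge cp\delta^{2s}\ge c\Delta_s(p,C_2)$. For small $c'$, \eqref{atom} gives $\Leb(g=0)\ge1/C_2$ when $C_2\ge32$. When $C_2<32$, we have instead $\Leb(g=0)\ge1-p\delta\ge1/2$.
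\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Write $\Delta=\Delta_s(p,C_2)$, and note that $\Delta\ge\log2$. Under the design in Theorem \ref{thm:stab}(b), the functions $g$ and $-g$ generate the same data. Every estimator therefore has risk at least $V(g)\ge c\Delta$ at one of them.

For the upper bound, let $a_i=\EE\|\hat f_i-f^J\|_0^2$ and $e_i=\EE\|\hat f_i-f\|^2$. The projection does not increase the distance to $f^J$, and $\gamma|\bpsi|^2\le1/(2C_2^2)$. Expanding the square in \eqref{fsgd} gives
\begin{align*}
a_i&\le a_{i-1}-2\gamma\,\EE\langle\hat f_{i-1}-f,\hat f_{i-1}-f^J\rangle+\frac{\gamma}{2C_2^2}(\sigma^2+e_{i-1})\\
&\le a_{i-1}-\frac\gamma2e_{i-1}+\gamma\Big(\|f-f^J\|^2+\frac{\sigma^2}{C_2^2}\Big).
\end{align*}
For large $C_0$ we have $pJ^{-2s}\le C_2^{-3}$, and hence $\|f-f^J\|^2\le Q^2/C_2^2$.

Since $\hat f_{i-1}-f\in\cW_p(s,2Q)$, Theorem \ref{thm:stab}(a) gives
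\[
a_{i-1}\le4Q^2+\EE V(\hat f_{i-1}-f)\le C(C_2^2e_{i-1}+\Delta).
\]
Substituting this lower bound on $e_{i-1}$, we obtain
\[
a_i\le\Big(1-\frac{c\gamma}{C_2^2}\Big)a_{i-1}+\frac{C\gamma\Delta}{C_2^2},
\]
where $c$ and $C$ do not depend on $C_2$. Iterating from $a_0\le(p+1)Q^2$ yields
\[
a_n\le(p+1)Q^2\exp\Big(-\frac{cn}{4dC_2^4}\Big)+C\Delta .
\]
For large $C_0$, the first term is at most $Q^2$. Therefore $\EE V(\hat f_n-f)\le a_n+pQ^2J^{-2s}\le C\Delta$.
\end{proof}

\end{document}
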